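# Sharp Complexity Bounds for the Combined Cutting Plane and Modified Subgradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gasimov (2002) proposed to solve the sharp augmented Lagrangian dual of a nonconvex problem by a modified subgradient method, and by a combined method that also tries a cutting plane point and keeps it if it is at least as good. We determine the worst-case complexity of the combined method with fixed stepsize parameters. Suppose that there are $m\ge2$ equality constraints, a dual solution exists and the trial multipliers are bounded. The number of iterations needed to bring the gap below $\varepsilon$, in the worst case over problems and optimal master solutions, is then of exact order $\varepsilon^{-(m-1)/(m+1)}$, with constants independent of $m$. The subgradient steps alone need $O(\log(1/\varepsilon))$. For $m\ge 4$ and every deterministic rule that picks a master solution with least penalty parameter under a bound on the multiplier, we construct a problem on which the combined method takes at least $2^{\lfloor m/2\rfloor}$ iterations and the subgradient method $O(m)$. With unbounded trial multipliers the dual values can fail to converge to the optimal value. One more inequality in the acceptance test restores the logarithmic bound for bounded runs.

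**Key words:** Nonconvex programming; Sharp augmented Lagrangian; Modified subgradient method; Cutting plane method; Lower complexity bounds

**Mathematics Subject Classification:** 90C26; 90C60; 49M29

## 1. Introduction

Let $S$ be a nonempty compact subset of a Euclidean space, and let $f_0:S\to\mathbb R$ and $f:S\to\mathbb R^m$ be continuous, with $m\ge2$. Consider the problem

$$(P)\qquad \text{minimize } f_0(x)\ \text{ subject to } x\in S,\ f(x)=0 .$$

We denote its optimal value by $\bar H$, assume that a feasible point $\hat x$ is known, and put $z=f_0(\hat x)$. All norms are Euclidean. For $w=(u,c)\in\mathbb R^m\times\mathbb R_+$, the sharp augmented Lagrangian, the dual function and the primal-dual gap are

$$L(x,w)=f_0(x)+c\|f(x)\|-\langle u,f(x)\rangle,\qquad H(w)=\min_{x\in S}L(x,w),\qquad g(w)=z-H(w).$$

We have $\sup H=\bar H$ (Gasimov, 2002, Theorem 4). A point $w^*$ with $H(w^*)=\bar H$ is a *dual solution*; see Peng et al. (2026) on when one exists.

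Gasimov (2002) gave two methods for maximizing $H$. The modified subgradient method increases $H$ at every step. The combined method first computes a trial point by the cutting plane method of Kelley (1960), and takes the subgradient step from the better of the trial point and the current point. Remark 1 of that paper asserts that the resulting dual values converge to $\bar H$. No rate is given.

The first method was developed by Burachik et al. (2006), Kasimbeyli et al. (2009) and Burachik et al. (2010). Cordova et al. (2022) applied a proximal bundle method to augmented Lagrangian duals. We know of no complexity analysis of the combined method.

The closest earlier lower bound is Nemirovski's example of the slow convergence of Kelley's method (see Nesterov, 2004, Section 3.3.2, and, for an optimal variant of the method, Drori and Teboulle, 2016). That example does not settle the matter here, because every cutting plane step is now safeguarded and followed by an ascent step. One might even expect the combined method to be at least as fast as the subgradient method.

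Our purpose is to show that it is not, and to find its exact rate. Let $\mathcal P(R,G)$ be the class of problems with $\|f\|\le G$ on $S$ that have a dual solution with $\|u^*\|+c^*\le R$. Put

$$p=\frac{m-1}{m+1}.$$

For fixed stepsize parameters we prove the following.

* On $\mathcal P(R,G)$, with trial multipliers of norm at most $R$, the worst-case number of iterations with gap at least $\varepsilon$ is of order $(RG/\varepsilon)^p$, for $\varepsilon\le RG/64$ (Theorems 1 and 2). The constants do not depend on $m$. The worst case includes the choice among optimal solutions of the master problem.
* For $m\ge4$, no deterministic rule that keeps the trial penalty parameter as small as possible, subject to $\|u\|\le R$, avoids an exponential loss. Each such rule takes at least $2^{\lfloor m/2\rfloor}$ iterations on a problem that the subgradient method alone solves in $O(m)$ (Theorem 3).
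* Without a bound on the trial multipliers, the convergence assertion quoted above fails, even if a dual solution exists (Theorem 4).

The loss has a simple cause. A subgradient step gains little only if it greatly reduces the infeasibility, and this cannot happen many times in a row. An accepted trial point can make the infeasibility large again. The exponent $p$ comes from counting how often the accumulated cuts allow this.

## 2. Duality and the combined method

Write $(u,c)\preceq(u',c')$ if $\|u'-u\|\le c'-c$. Part (a) of the next lemma is the inequality behind Theorem 7 of Gasimov (2002).

**LEMMA 1.** *(a) If $t=c'-c-\|u'-u\|\ge0$, then $c'-\|u'\|\ge c-\|u\|+t$, and*
$$L(x,w')\ge L(x,w)+t\|f(x)\|\quad\text{for all } x\in S.$$
*(b) If $(P)\in\mathcal P(R,G)$ and $c-\|u\|>R$, then every minimizer of $L(\cdot,w)$ is feasible.*

*Proof.* Part (a) follows from the triangle and Cauchy–Schwarz inequalities. For (b), apply (a) to $w^*$ and $w$. Here $t\ge c-\|u\|-R>0$, so every infeasible $x$ has $L(x,w)>\bar H\ge H(w)$. □

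Fix $\alpha\in(0,2)$ and $\theta\in(0,1)$, and put

$$\beta=\alpha\theta/5<2/5,\qquad \mu=\alpha(2+\theta)/5<6/5 .$$

The combined method is as follows. It stops as soon as a computed minimizer of $L$ is feasible, since such a point solves $(P)$.

*Initialization Step.* Put $w_0=0$ and find a minimizer $x_0$ of $L(\cdot,w_0)$.

*Main Step* ($k=1,2,\dots$).

1. Find an optimal solution $(z_k,\tilde w_k)$ of the *master problem*
$$\text{maximize }\zeta\ \text{ subject to }\ \zeta\le f_0(\hat x),\quad \zeta\le L(x_j,w)\ \ (1\le j<k),\quad w\in\mathbb R^m\times\mathbb R_+ .$$
2. Find a minimizer $\tilde x_k$ of $L(\cdot,\tilde w_k)$.
3. If $H(\tilde w_k)\ge H(w_{k-1})$, *accept* the trial point and put $(\bar w_k,\bar x_k)=(\tilde w_k,\tilde x_k)$. Otherwise *reject* it and put $(\bar w_k,\bar x_k)=(w_{k-1},x_{k-1})$. Set
$$s_k=\frac{\alpha\,(z_k-H(\bar w_k))}{5\|f(\bar x_k)\|^2},\qquad u_k=\bar u_k-s_kf(\bar x_k),\qquad c_k=\bar c_k+(1+\theta)s_k\|f(\bar x_k)\|,$$
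and find a minimizer $x_k$ of $L(\cdot,w_k)$.

This is the method in Section 4 of Gasimov (2002), with $\alpha_k=\alpha$ and $\varepsilon_k=\theta s_k$. The subgradient experiments there use $\alpha=1$ and $\theta=0.95$.

We have resolved three slips in the printed indices. The master problem contains the constraint given by the feasible point, since otherwise it is unbounded. The denominator of $s_k$ is evaluated at $\bar x_k$, since $x_k$ is not yet known. A rejection at $k=1$ returns to the minimizer found in the initialization.

The *subgradient method* omits Steps 1 and 2, and always uses $z_k=z$ and $(\bar w_k,\bar x_k)=(w_{k-1},x_{k-1})$.

For both methods we write

$$g_k=g(w_k),\qquad \bar g_k=g(\bar w_k),\qquad a_k=\|f(\bar x_k)\|,\qquad b_k=\|f(x_k)\|,\qquad \delta=z-\bar H .$$

Let $T(\varepsilon)$ be the number of iterations $k\ge1$ that end without a stop and have $g_k\ge\varepsilon$. If $\delta=0$, then $g_k$ is the error in the dual value. If $\delta>0$, then always $g_k\ge\delta$, so $T(\delta)$ counts all iterations before the one in which the method stops.

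A run of the combined method is *$R$-bounded* if $\|\tilde u_k\|\le R$ for all $k$.

**LEMMA 2.** *(a) We have $z_k=z$, and the admissible trial points form the set*
$$W_k=\{w:\ L(x_j,w)\ge z\ \text{ for } 1\le j<k\}.$$
*(b) In both methods $\bar w_k\preceq w_k$, $\bar g_k\le g_{k-1}$, and*
$$g_k\le(1-\beta b_k/a_k)\,\bar g_k. \tag{1}$$
*(c) Let $(P)\in\mathcal P(R,G)$ and let the run be $R$-bounded. If $k\ge1$ and iteration $k+1$ reaches Step 3, then*
$$g_k\le4Rb_k. \tag{2}$$

*Proof.* (a) The points $x_1,\dots,x_{k-1}$ are infeasible, so $L(x_j,(0,c))\ge z$ for large $c$.

(b) Lemma 1(a) applies to $\bar w_k$ and $w_k$ with $t=\theta s_ka_k=\beta\bar g_k/a_k$. Hence
$$H(w_k)=L(x_k,w_k)\ge H(\bar w_k)+tb_k,$$
which is (1). The inequality $\bar g_k\le g_{k-1}$ holds by the choice of $\bar w_k$.

(c) The quantity $c-\|u\|$ is at least $-R$ at $w_0$ and at every trial point, and subgradient steps do not decrease it. Thus $c_k-\|u_k\|\ge-R$. By Lemma 1(b), $\tilde c_{k+1}-\|\tilde u_{k+1}\|\le R$, so $\tilde c_{k+1}+\|\tilde u_{k+1}\|\le3R$. Since $\tilde w_{k+1}\in W_{k+1}$,
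$$g_k\le L(x_k,\tilde w_{k+1})-L(x_k,w_k)\le b_k\big[(\tilde c_{k+1}+\|\tilde u_{k+1}\|)-(c_k-\|u_k\|)\big]\le4Rb_k .\qquad\square$$

In particular $g_k$ is nonincreasing, so the iterations counted by $T(\varepsilon)$ are $1,\dots,T(\varepsilon)$.

## 3. Upper bounds for solving the dual problem

### 3.1. SUBGRADIENT METHOD

The following bound serves only for comparison. Its proof is the product argument of Radzik (1992) for Newton's method in fractional programming. The link between Polyak-type penalty updates and Newton's method is noted by Burachik et al. (2026).

**PROPOSITION 1.** *If $(P)\in\mathcal P(R,G)$ and $0<\varepsilon\le RG$, the subgradient method satisfies*
$$T(\varepsilon)\le1+\Big(1+\frac1\beta\Big)\ln\frac{RG}{\beta\varepsilon}.$$

*Proof.* Put $t=b_k/a_k$. By (1), as long as $g_k>0$,
$$g_k^{1/\beta}b_k\le t\exp(-t)\,\bar g_k^{1/\beta}a_k\le\exp(-1)\,\bar g_k^{1/\beta}a_k. \tag{3}$$
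Here $\bar g_k=g_{k-1}$ and $a_k=b_{k-1}$.

By Lemma 1(a), $c_k-\|u_k\|\ge0$ for all $k$, and $c_{k+1}-\|u_{k+1}\|\ge\beta g_k/b_k$. Lemma 1(b) therefore gives $g_k\le Db_k$ for $0\le k<T(\varepsilon)$, where $D=R/\beta$. For these $k$ the product $g_k^{1/\beta}b_k$ lies between $\varepsilon^{1+1/\beta}/D$ and $(DG)^{1/\beta}G$. The ratio of these bounds is $(DG/\varepsilon)^{1+1/\beta}$, and (3) gives the claim. □

### 3.2. COMBINED METHOD

We need a packing lemma. The device of moving points along normals to a surrounding sphere is due to Dudley (1974).

**LEMMA 3.** *Let $0<\Delta\le4R$. Suppose that unit vectors $e_1,\dots,e_N$ and points $u_1,\dots,u_N$ of $\mathbb R^m$ satisfy $\|u_i\|\le R$ and*
$$\langle e_i-e_j,\,u_i-u_j\rangle\ge\Delta\quad\text{for } i\ne j .$$
*Then $N\le(256R/\Delta)^{(m-1)/2}$.*

*Proof.* Choose $t_i\ge R$ so that $q_i=u_i+t_ie_i$ has norm $2R$. For $i\neq j$ we have $e_i\ne e_j$ and
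$$\langle e_i-e_j,q_i-q_j\rangle\ge\Delta+\tfrac12(t_i+t_j)\|e_i-e_j\|^2\ge2\sqrt{\Delta R}\,\|e_i-e_j\| .$$
Hence the unit vectors $q_i/(2R)$ are at mutual distance at least $s=\sqrt{\Delta/R}\le2$. The open balls of radius $s/2$ about them are disjoint and lie in the shell with radii $1\pm s/2$. Comparing volumes, and using $2m\le4^{m-1}$, we get
$$N\le\frac{ms\,2^{m-1}}{(s/2)^m}=2m\,(4/s)^{m-1}\le(16/s)^{m-1}.\qquad\square$$

**THEOREM 1.** *If $(P)\in\mathcal P(R,G)$ and $0<\varepsilon\le RG$, every $R$-bounded run of the combined method satisfies*
$$T(\varepsilon)\le\frac{6000}{\beta}\Big(\frac{RG}{\varepsilon}\Big)^{p}.$$

*Proof.* Take an integer $N$ with $0\le N<T(\varepsilon)$; if there is none, there is nothing to prove. Then (2) holds for $1\le k\le N$. For $h\ge\varepsilon$ let
$$I=\{1\le k\le N:\ h\le g_k<5h/4\},\qquad Q=4RG/h .$$
The set $I$ is an interval of integers. Suppose it is nonempty. By (2), $Q\ge1$ and
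$$b_k\ge h/(4R)=G/Q\qquad(k\in I). \tag{4}$$

Let $I'$ be $I$ without its first element. For $k\in I'$ we have $h\le g_k\le\bar g_k\le g_{k-1}<5h/4$. By (1), $g_{k-1}-g_k\ge\beta h\,b_k/a_k$, and so
$$\sum_{k\in I'}b_k/a_k\le\frac1{4\beta}. \tag{5}$$
Put $\lambda=Q^{-p}/128$. We divide $I'$ into three types.

*Type 1: $b_k>\lambda a_k$.* By (5), there are at most $32Q^p/\beta$ such indices.

*Type 2: $b_k\le\lambda a_k$ and the trial point is accepted.* Here $b_k\le\lambda G$. Fix an integer $i\ge0$, put $B=2^{-i}\lambda G$, and consider the indices of this type with $B/2<b_k\le B$. For each of them define
$$e_k=f(x_k)/b_k,\qquad V_k(w)=\frac{z-L(x_k,w)}{b_k}=\text{const}+\langle u,e_k\rangle-c .$$
Let $j<k$ be two such indices. Then
$$V_j(\tilde w_j)\ge\frac{g_j}{b_j},\qquad V_k(\tilde w_k)\ge\frac{g_k}{b_k},\qquad V_k(\tilde w_j)\le\frac{\bar g_j}{b_k},\qquad V_j(\tilde w_k)\le0 .$$
The first two inequalities hold because $\tilde w_j\preceq w_j$ and $\tilde w_k\preceq w_k$. The third holds because $L(x_k,\tilde w_j)\ge H(\tilde w_j)$, and the fourth because $\tilde w_k\in W_k$.

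When we subtract the last two from the sum of the first two, the penalty parameters cancel:
$$\langle e_k-e_j,\tilde u_k-\tilde u_j\rangle\ge\frac{g_j}{b_j}-\frac{\bar g_j-g_k}{b_k}\ge\frac hB-\frac{h/4}{B/2}=\frac h{2B}.$$
If the class is nonempty, then $h/(2B)\le2R$ by (4). By Lemma 3, its size is at most
$$(512RB/h)^{(m-1)/2}=(2^{-i}Q^{1-p})^{(m-1)/2}\le2^{-i/2}Q^p,$$
since $(1-p)(m-1)/2=p$. Summing over $i$, there are at most $4Q^p$ indices of Type 2.

*Type 3: $b_k\le\lambda a_k$ and the trial point is rejected.* Here $b_k\le\lambda b_{k-1}$. If $k$, $k+1$ and $k+2$ were all of this type, we would have $b_{k+2}\le\lambda^3G<G/Q$, because $p\ge1/3$. This contradicts (4).

So at most two indices of Type 3 occur in a row. Therefore
$$|I|\le3\,(32/\beta+4)\,Q^p+3\le102\,Q^p/\beta .$$
Finally, sum over $h=(5/4)^l\varepsilon$ for $l\ge0$. Since $\sum_l(4/5)^{l/3}<14$ and $4^p\le4$, we obtain $N\le5712\,\beta^{-1}(RG/\varepsilon)^p$. The theorem follows. □

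## 4. Lower bounds

In all our examples $S\subset\mathbb R^m\times\mathbb R$, with
$$f(y,t)=y,\qquad f_0(y,t)=t,\qquad \hat x=(0,0).$$
Thus $z=0$. Put $\ell_y(w)=\langle u,y\rangle-c\|y\|$. We identify a point $x=(y,-\tau)$ with the affine function $-L(x,\cdot)=\tau+\ell_y$, which we call a *cut* of *slope* $\|y\|$.

Then $g$ is the maximum of the cuts in $S$, and the feasible points are the constant cuts. By Lemma 1(a), every cut is nonincreasing with respect to $\preceq$.

The next lemma builds a problem with a prescribed run. At each trial point the method sees a steep cut $A_k$ and takes a short step. It then sees a flat cut $B_k$, along which it has gained very little.

**LEMMA 4.** *Let $k$ range over $\{1,\dots,K\}$ or over all positive integers. Let $v_k\in\mathbb R^m\times\mathbb R_+$, $\gamma_k>0$ and $0<\rho_k\le1/4$, and put $\gamma_k^-=(1-3\mu\rho_k)\gamma_k>0$. Let $A_k$ and $B_k$ be cuts with positive slopes $a_k$ and $b_k$, forming a bounded family, such that*

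*(i) $A_k(v_k)=\gamma_k$, $\ B_k(v_k)=(1-\mu\rho_k)\gamma_k$ and $b_k\le\rho_ka_k$;*

*(ii) $A_j(v_k)\le0$ and $B_j(v_k)\le0$ for $j<k$;*

*(iii) $\max\{\gamma_k,\,A_k(v_j),\,B_k(v_j)\}\le\gamma_j^-$ for $j<k$;*

*(iv) $A_1(0)\ge\gamma_1$.*

*Let $0\le\delta\le\inf_k\gamma_k^-$. Let $S$ be the closure of the set consisting of all $A_k$, all $B_k$, and the constant cuts $0$ and $\delta$.*

*Then $\tilde w_k=v_k$ is an admissible sequence of trial points. With this choice each of these iterations accepts its trial point and ends without a stop, the minimizers $\tilde x_k=A_k$ and $x_k=B_k$ are unique, and $g_k>\gamma_k^-$.*

*If all $A_k$ and $B_k$ are nonpositive at a point $w^*$, then $w^*$ is a dual solution and $z-\bar H=\delta$.*

*Proof.* By (ii), (iii) and passage to the limit, every cut in $S$ other than $A_k$ and $B_k$ is at most $\gamma_k^-$ at $v_k$. The same then holds at every $w\succeq v_k$. In particular, all constant cuts are at most $\gamma_1^-$. Since $g(0)\ge\gamma_1$ by (iv), the method does not stop at initialization.

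Suppose the assertions hold before iteration $k$. Then $W_k=\{w:B_j(w)\le0\text{ for }j<k\}$, which contains $v_k$. The unique largest cut at $v_k$ is $A_k$, so $g(v_k)=\gamma_k$. The trial point is accepted, since $g_0\ge\gamma_1$ and, for $k>1$, $g_{k-1}>\gamma_{k-1}^-\ge\gamma_k$.

The subgradient step moves $u$ a distance $\sigma=\alpha\gamma_k/(5a_k)$ and increases $c$ by $(1+\theta)\sigma$. It lowers $A_k$ by exactly $(2+\theta)\sigma a_k=\mu\gamma_k$. It lowers $B_k$ by at most $(2+\theta)\sigma b_k\le\mu\rho_k\gamma_k$. Thus
$$B_k(w_k)\ge(1-2\mu\rho_k)\gamma_k>\max\{A_k(w_k),\,\gamma_k^-\}.$$
So $B_k$ is the unique largest cut at $w_k$, and the induction is complete.

Finally, at $w^*$ the largest cut has the value $\delta$. Hence $H(w^*)=-\delta$, which is the value of $f_0$ at a feasible point. □

In the next two theorems $A_k$ and $B_k$ are parallel. Suppose we are given a cut $V_k$ of slope $1$ with *depth* $\Delta_k=V_k(v_k)>0$. We put
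$$b_k=\frac{(1-\mu\rho_k)\gamma_k}{\Delta_k},\qquad a_k=\frac{b_k}{\rho_k},\qquad B_k=b_kV_k,\qquad A_k=\gamma_k+a_k(V_k-\Delta_k). \tag{6}$$
Then (i) holds, and (iv) holds if $V_1(0)\ge\Delta_1$. Since $a_k\Delta_k\ge\gamma_k$,
$$B_k(w)\le0\iff V_k(w)\le0\ \Longrightarrow\ A_k(w)\le0. \tag{7}$$
Moreover,
$$\max\{A_k(w),B_k(w)\}\le\gamma_k+a_k\max\{0,\,V_k(w)-\Delta_k\}. \tag{8}$$

A *block* of length $N$ and height $\Gamma$ consists of $N$ consecutive indices. On it we take $\rho_k=1/(8N)$, let the first $\gamma_k$ equal $\Gamma$, and put $\gamma_{k+1}=\gamma_k^-$. By Bernoulli's inequality and (6), throughout the block
$$\gamma_k^-\ge(1-3\mu/8)\Gamma>\Gamma/2,\qquad b_k\le a_k\le8N\Gamma/\Delta_k. \tag{9}$$
By (8), condition (iii) holds for two indices $j<k$ of the same block whenever $V_k(v_j)\le\Delta_k$.

### 4.1. A FIXED NUMBER OF CONSTRAINTS

As in Nemirovski's example, the trial points will be spread over a sphere.

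**THEOREM 2.** *Let $m\ge2$, $0<\varepsilon\le RG/64$ and $0\le\delta\le\varepsilon$. There are a problem in $\mathcal P(R,G)$, with finite $S$ and $z-\bar H=\delta$, and an $R$-bounded run of the combined method such that*
$$T(\varepsilon)\ge N:=\Big\lfloor\Big(\frac{RG}{64\,\varepsilon}\Big)^{p}\Big\rfloor .$$
*The first $N$ trial points have $\tilde c_k=0$.*

*Proof.* Put $\eta=N^{-1/(m-1)}\le1$. A maximal $\eta$-separated subset of the unit ball of $\mathbb R^{m-1}$ has at least $N$ points, because the balls of radius $\eta$ about its points cover that ball. Lifting to a hemisphere gives unit vectors $e_1,\dots,e_N\in\mathbb R^m$ at mutual distance at least $\eta$. Put
$$v_k=\Big(\frac R2(e_k-e_1),\,0\Big),\qquad \Delta=\frac{R\eta^2}{4},\qquad V_k(w)=\Delta+\ell_{e_k}(w-v_k).$$
For $j\ne k$,
$$V_k(v_j)=\Delta-\frac R4\|e_j-e_k\|^2\le0 .$$

Use (6) with one block of length $N$ and height $\Gamma=G\Delta/(8N)$. Conditions (ii) and (iii) follow from (7) and (8), and (iv) holds because $v_1=0$. By (9), all slopes are at most $G$, and
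$$\gamma_k^->\frac\Gamma2=\frac{RG}{64}\,N^{-1/p}\ge\varepsilon .$$
At $w^*=(-Re_1/2,\,0)$ we have $V_k(w^*)=\Delta-R/2<0$ for all $k$. Lemma 4 now gives the problem and the first $N$ iterations. Any further trial points may be taken with $\tilde u_k=0$. □

Theorems 1 and 2 differ by a factor that depends only on $\beta$. With $\delta=0$ they show that the worst-case dual error after $k$ iterations is of order $RG\,k^{-(m+1)/(m-1)}$. With $\varepsilon=\delta\in(0,RG/64]$ they show that the worst-case number of iterations until the method stops is of order $(RG/\delta)^p$.

### 4.2. AN ARBITRARY LEAST-PENALTY RULE

Theorem 2 uses a particular choice of points from $W_k$. A lower bound for all choices is impossible: by Lemma 1(b), the first trial point $(0,c)$ with $c>R$ solves the problem at once. But this is the use of a large penalty that the method is meant to avoid.

A *least-penalty rule of radius $R$* selects a point with the smallest $c$ in $W_k\cap\{\|u\|\le R\}$. Ties may be broken by any deterministic function of the ordered list of constraints of the master problem. If $(P)\in\mathcal P(R,G)$ and $\hat x$ is optimal, then $w^*\in W_k$, so such a rule never proposes a penalty parameter above $c^*$.

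We shall force every such rule to count in binary. Fix $n$, and put $\omega_i=2^{-i-2}$ for $1\le i\le n$. For $0\le r<2^n$, let $\chi^r\in\{0,1\}^n$ be the binary expansion of $r$, with the most significant digit first. Let $J_r=\{i:\chi_i^r=0\}$.

The next lemma is a form of the known description of lexicographically ordered sets by linear inequalities; see Conforti et al. (2018) and the references there.

**LEMMA 5.** *Let $d>0$ and $0\le r<2^n$. The unique minimizer of $\langle\omega,\xi\rangle$ subject to*
$$\xi\ge0,\qquad\sum_{i\in J_{r'}}\xi_i\ge d\quad(0\le r'<r) \tag{10}$$
*is $d\chi^r$.*

*Proof.* Write $\chi=\chi^r$. For $r'<r$, the first digit in which the two expansions differ is $1$ in $\chi$ and $0$ in $\chi^{r'}$. So $d\chi$ satisfies (10).

If $\chi_i=1$, the expansion $(\chi_1,\dots,\chi_{i-1},0,1,\dots,1)$ represents some $r'<r$. Its constraint is
$$\xi_i+\sum_{j<i,\ \chi_j=0}\xi_j\ge d .$$
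Multiply these constraints by $\omega_i$ and add them. A variable $\xi_i$ with $\chi_i=1$ receives the coefficient $\omega_i$. A variable $\xi_j$ with $\chi_j=0$ receives at most $\sum_{i>j}\omega_i<\omega_j$. Hence $\langle\omega,\xi\rangle\ge d\langle\omega,\chi\rangle$.

Equality forces $\xi_j=0$ whenever $\chi_j=0$. The constraints then give $\xi\ge d\chi$, and so $\xi=d\chi$. □

**THEOREM 3.** *Let $m\ge4$, $n=\lfloor m/2\rfloor$, $\varepsilon=10^{-6}m^{-4}2^{-n}RG$ and $0\le\delta\le\varepsilon$. For every least-penalty rule of radius $R$ there is a problem in $\mathcal P(R,G)$, with finite $S$ and $z-\bar H=\delta$, on which the combined method has*
$$T(\varepsilon)\ge2^{n}.$$
*On the same problem the subgradient method has $T(\varepsilon)=O(m)$, with a constant depending only on $\beta$.*

*Proof.* We construct the cuts in response to the rule, in the manner of the resisting oracles of Nemirovski and Yudin (1983).

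Put $d=R/\sqrt{n+2}\le R/2$. We use four blocks. Their lengths $N_s$, lower bounds $d_s$ on their depths, and heights $\Gamma_s$ are fixed in advance:
$$(N_1,\dots,N_4)=(n,\,1,\,1,\,2^n-1),\qquad(d_1,\dots,d_4)=(d,\,d,\,d,\,d/n),$$
$$\Gamma_1=\frac{Gd}{8n},\qquad\Gamma_s=\frac{d_s\,\Gamma_{s-1}}{34RN_s}\quad(s=2,3,4).$$
Let $v_k=(\tilde u_k,\tilde c_k)$ be the point that the rule selects when the constraints come from $\hat x,B_1,\dots,B_{k-1}$. Having seen $v_k$, we choose $V_k$ and define $A_k$ and $B_k$ by (6). By (7), $W_k=\{V_j\le0\text{ for }j<k\}$, and condition (ii) holds automatically.

*Block 1.* For $k\le n$, choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to $\tilde u_1,\dots,\tilde u_k$. This is possible because $2k-1<m$. Put
$$V_k(w)=d-c+\langle u,e_k\rangle .$$
For $k\le n+1$, the point $(-d\sum_{j<k}e_j,\,0)$ lies in $W_k$ and its multiplier has norm at most $R$. Hence $\tilde c_k=0$. It follows that $V_k(v_j)=d=\Delta_k$ for $j\le k\le n$. Also $V_1(0)=d$, which gives (iv).

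*Blocks 2 and 3.* Choose a unit vector $e_0$ orthogonal to $e_1,\dots,e_n$ and to $\tilde u_{n+1}$. This is possible because $n+1<m$. Introduce the coordinates
$$\xi_i=-V_i(w)=c-d-\langle u,e_i\rangle\quad(1\le i\le n),\qquad y=\langle u,e_0\rangle .$$
Put $\Omega=\sum_i\omega_i<1/4$ and $\nu=((1-\Omega)^2-\|\omega\|^2)^{1/2}$. Since $\|\omega\|^2<1/48$, we have $\nu^2>1/2$. Define
$$V_\pm(w)=\frac{\langle\omega,\xi\rangle\pm\nu y-(c-d)}{1-\Omega}=d-c+\Big\langle u,\ \frac{-\sum_i\omega_ie_i\pm\nu e_0}{1-\Omega}\Big\rangle .$$
These are cuts of slope $1$. We take $V_{n+1}=V_+$ and $V_{n+2}=V_-$.

At $v_{n+1}$ we have $c=0$, $\xi\ge0$ and $y=0$, so $\Delta_{n+1}\ge d$.

The point with $c=0$ and $u=-d\sum_{i=1}^n e_i-(d/\nu)e_0$ lies in $W_{n+2}$, and $\|u\|^2\le(n+2)d^2=R^2$. Hence $\tilde c_{n+2}=0$. At $v_{n+2}$ we therefore have $V_++V_-\ge2d$ and $V_+\le0$. So $\Delta_{n+2}\ge d$.

*Block 4.* For $k=n+3+r$ with $0\le r\le2^n-2$, put
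$$V_k(w)=\frac{d-\sum_{i\in J_r}\xi_i}{|J_r|}+\kappa_ry,\qquad\kappa_r=\sqrt{1-1/|J_r|}.$$
This is the cut of slope $1$ with constant term $d+d/|J_r|$ and unit vector $|J_r|^{-1}\sum_{i\in J_r}e_i+\kappa_re_0$.

We claim that $v_k$ satisfies
$$\xi=d\chi^r,\qquad y=0,\qquad c=d+\langle\omega,\xi\rangle. \tag{11}$$
These values are attained with $u=\sum_{i=1}^n(\langle\omega,\xi\rangle-\xi_i)e_i$. The resulting point lies in $W_k$ by Lemma 5, and $\|u\|\le d\sqrt n\le R$.

Conversely, let $w\in W_k$, and put $\xi_i'=\xi_i+|y|$. The cuts of Block 1 and the earlier cuts of Block 4 show that $\xi'$ satisfies (10). The inequalities $V_\pm\le0$ give
$$c-d\ge\langle\omega,\xi\rangle+\nu|y|=\langle\omega,\xi'\rangle+(\nu-\Omega)|y| .$$
Since $\nu>\Omega$, Lemma 5 shows that $c$ is least only when (11) holds. This proves the claim, whatever the tie-breaking.

By (11), $\Delta_k=d/|J_r|\ge d/n$. At the earlier trial points of this block $\xi\ge0$ and $y=0$, so $V_k(v_j)\le\Delta_k$.

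*The remaining conditions.* We have checked (iii) within each block. By (9), the slopes in Block 1 are at most $G$. In Block $s\ge2$ they are at most $8\Gamma_{s-1}/(34R)\le G$.

Let $k$ lie in Block $s$ and let $j$ lie in an earlier block. Every $V_k$ has constant term at most $2d\le R$, so $V_k(v_j)\le2R$. By (8) and (9),
$$\max\{\gamma_k,A_k(v_j),B_k(v_j)\}\le\Gamma_s+\frac{16}{34}\Gamma_{s-1}\le\frac{\Gamma_{s-1}}2<\gamma_j^- .$$
Thus (iii) holds. All $V_k$ are nonpositive at $w^*=(0,2d)$, and $2d\le R$. Finally, since $n+2\le m$,
$$\gamma_k^->\frac{\Gamma_4}2=\frac{RG}{16\cdot34^3\,n^2(n+2)^2(2^n-1)}\ge\varepsilon .$$

Lemma 4 gives a problem in $\mathcal P(R,G)$. On this problem the minimizers in Steps 2 and 3 are unique. By induction, the rule meets exactly the master problems used in the construction, and it selects $v_1,v_2,\dots$ in turn. Hence $T(\varepsilon)\ge n+1+2^n$.

The last assertion follows from Proposition 1. □

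Taking $\delta=\varepsilon$, the combined method needs more than $2^{\lfloor m/2\rfloor}$ iterations to stop, while the subgradient method stops within $O(m)$.

In this construction $m=O(\log(RG/\varepsilon))$ and $T(\varepsilon)\ge10^{-6}m^{-4}RG/\varepsilon$. So when $m$ is allowed to grow, every least-penalty rule attains the dimension-free bound $O(RG/\varepsilon)$ of Theorem 1, up to a factor $O(\log^4(RG/\varepsilon))$.

### 4.3. UNBOUNDED TRIAL POINTS

**THEOREM 4.** *There is a problem in $\mathcal P(3,2)$, with $m=3$ and $\hat x$ optimal, that has an infinite run of the combined method with $\tilde c_k=0$ and $H(w_k)<\bar H-1$ for all $k\ge1$.*

*Proof.* Let $t_1=40$ and $t_{k+1}=t_k^2$. Put
$$v_k=\big((0,t_k,t_k^2),\,0\big),\qquad\gamma_k=1+\frac{40}{t_k},\qquad\rho_k=\frac5{t_k},$$
$$A_k(w)=\gamma_k+\ell_{(1,\,0,\,-t_k^{-3})}(w-v_k),\qquad B_k(w)=\frac{2(1-\mu\rho_k)\gamma_k}{t_k}\,\ell_{(0,\,1,\,-1/(2t_k))}(w).$$
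Then $1\le a_k\le2$ and $b_k\le5/t_k$, and (i) holds. For all $j$ and $k$,
$$A_k(v_j)=\gamma_k+\frac{t_k^2-t_j^2}{t_k^3},\qquad B_k(v_j)=\frac{2(1-\mu\rho_k)\gamma_k}{t_k}\Big(t_j-\frac{t_j^2}{2t_k}\Big).$$
If $j>k$, then $t_j\ge t_k^2$ and both values are negative. This is (ii).

If $j<k$, both values are at most $\gamma_k+1/t_k=1+41/t_k$. On the other hand $3\mu\rho_j\gamma_j\le36/t_j$, so
$$\gamma_j^-\ge1+4/t_j\ge1+41/t_k .$$
This is (iii).

We have $A_k(0)=\gamma_k+1/t_k\le3$ and $B_k(0)=0$. Hence (iv) holds, the family is bounded, and all these cuts are nonpositive at $w^*=(0,3)$. Lemma 4 with $\delta=0$ gives $g_k>\gamma_k^->1$ for all $k$. □

Remark 1 of Gasimov (2002) derives the convergence of the dual values from a result on limit points of cutting plane iterates (Bertsekas, 1995, Proposition 6.3.2). In Theorem 4 the iterates have no limit point, and the conclusion fails. Theorem 1 shows that the conclusion is correct when a dual solution exists and the trial multipliers are bounded.

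## 5. Summary and a modification of the method

On bounded runs, the worst-case complexity of the combined method is of order $(RG/\varepsilon)^{(m-1)/(m+1)}$, while that of its subgradient steps alone is at most logarithmic. The loss is due to the test in Step 3, which compares dual values and ignores infeasibility. Suppose that the trial point is accepted only if
$$H(\tilde w_k)\ge H(w_{k-1})\quad\text{and}\quad g(\tilde w_k)^{1/\beta}\,\|f(\tilde x_k)\|\le g_{k-1}^{1/\beta}\,\|f(x_{k-1})\|. \tag{12}$$
This test needs no additional subproblem.

**PROPOSITION 2.** *Let $(P)\in\mathcal P(R,G)$ and $0<\varepsilon\le RG$. With the test (12), every $R$-bounded run satisfies*
$$T(\varepsilon)\le2+\Big(1+\frac1\beta\Big)\ln\frac{4RG}{\varepsilon}.$$

*Proof.* Lemma 2 and (3) remain valid. Whether or not the trial point is accepted, (12) gives $\bar g_k^{1/\beta}a_k\le g_{k-1}^{1/\beta}b_{k-1}$. By (2), $g_k\le4Rb_k$ for $1\le k<T(\varepsilon)$. The proof of Proposition 1 now applies to these indices with $D=4R$. □

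**REMARK 1.** All the results remain true if the master problem also contains the constraints given by $\tilde x_1,\dots,\tilde x_{k-1}$. The upper bounds use only the constraints given by the points $x_j$. In the examples the additional constraints hold by condition (ii) of Lemma 4, and in Theorem 3 they are redundant by (7).

**REMARK 2.** For fixed $m$, the exponent $p$ is the worst case over the choices of an optimal master solution. We do not claim that each individual rule attains it. The lower bound that holds for every least-penalty rule is Theorem 3, in which $m$ grows as $\varepsilon$ decreases. We have also not treated $m=1$, or stepsizes with $\varepsilon_k/s_k\to0$.
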